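# Nuclear Norm Matrix Completion Is P-Hard to Approximate within a Polynomial Factor under Quasi-Polynomial Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

SVD-free methods for nuclear norm regularization take many cheap iterations. We ask whether expensive iterations, such as full singular value decompositions, could make the number of iterations small. For worst-case matrix completion, we show under complexity assumptions that they cannot. There is an absolute constant $c>0$ such that approximating the least nuclear norm of a completion of a partial $n\times n$ matrix within a factor $n^c$ is P-hard under reductions of quasi-polynomial size and polylogarithmic depth. The observed entries lie in $\{-1,0,1\}$. Hence, unless PSPACE = EXP, no deterministic method attains this factor in polylogarithmically many rounds. The reduction has size polynomial in the running time when the simulated computation is long and uses little memory. It follows that polynomial-work algorithms need depth more than $n^c$, unless all such computations admit a quadratic parallel speed-up, which would break time-lock puzzles with quasi-polynomially many processors. The results extend to nuclear norm regularization with the absolute or squared loss on the observed entries.

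## 1 Introduction

Low-rank models are used throughout machine learning, and the nuclear norm is the standard convex way to obtain them. The resulting problem is

$$\min_{A\in\mathbb R^{n\times n}} F(A)=f(A)+\lambda\|A\|_*, \tag{1}$$

where $f$ is convex and $\|A\|_*$ is the sum of the singular values. Its basic instance is matrix completion [Candès and Recht, 2009]. Given values $Y_{ij}$ on a set $\Omega$ of positions, the task is to compute

$$\mathrm{OPT}=\min\{\|A\|_* : A_{ij}=Y_{ij}\text{ for all }(i,j)\in\Omega\}. \tag{2}$$

Proximal methods compute a singular value decomposition (SVD) in every iteration. Xiao et al. [2017] showed that one leading singular pair per iteration suffices for an $O(1/\sqrt T)$ rate, even when $f$ is non-smooth. Their result raises the question of how much the SVD can buy. If decompositions were free, could we reach a fixed relative error in a number of rounds that hardly depends on the dimension?

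Two upper bounds frame this question. Filling the missing entries with zeros approximates (2) within $\sqrt n$, because the resulting matrix has Frobenius norm at most $\mathrm{OPT}$. Smoothing [Nesterov, 2005] gives a factor $1+\epsilon$ in $O(\sqrt n/\epsilon)$ rounds of SVDs.

We show that a power of $n$ is necessary in both bounds, for worst-case observation patterns and under the assumptions in Section 3.2. Polylogarithmically many deterministic rounds cannot achieve the factor $n^c$ unless PSPACE = EXP. Under a sequentiality assumption from cryptography, achieving that factor with polynomial work takes $n^{\Omega(1)}$ rounds. A round may be any efficient parallel computation, so the bounds are not tied to a particular update rule. The constant $c$ is very small, and we do not optimize it.

The main difficulty is that a norm is symmetric. Hardness proofs for linear programming encode a computation by probability distributions and rely on their non-negativity. A matrix whose norm is $n^c$ times the optimum may encode a signed distribution with massive cancellation. We construct a test that follows a reversible computation through such cancellation, with an error that is a fixed inverse power of the dimension. We then show how to simulate short linear equations by observed entries, losing only a constant factor in the gap.

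**Applications** The lower bounds cover two common forms of (1).

- **Robust low-rank approximation with missing data:** $f(A)=\sum_{(i,j)\in\Omega}|A_{ij}-Y_{ij}|$.
- **Collaborative filtering:** $f(A)=\frac12\sum_{(i,j)\in\Omega}(A_{ij}-Y_{ij})^2$.

## 2 Related Work

We review algorithms for (1) and lower bounds for parallel optimization.

### 2.1 Nuclear-norm Regularized Problems

Singular value thresholding [Cai et al., 2010] and accelerated proximal methods [Ji and Ye, 2009] use an SVD in each step. Conditional gradient methods [Jaggi and Sulovský, 2010] replace it by a leading singular pair when the loss is smooth. The convex-concave method of Xiao et al. [2017] does so for non-smooth losses. When their general guarantees are converted into relative error for (2), the iteration counts grow polynomially with $n$.

Evaluating the norm is much easier. The nuclear norm of a dense matrix can be approximated in nearly linear time [Dereziński and Sidford, 2025]. In the other direction, Hardt et al. [2014] prove hardness results for completion under a rank constraint. Those results concern the non-convex problem and do not apply to (2), which can be approximated in polynomial time.

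### 2.2 Parallel Complexity of Convex Optimization

Nemirovski [1994] proved lower bounds on the number of rounds of parallel oracle queries. They do not apply when the objective is given explicitly. Positive linear programs have fast parallel approximation algorithms [Luby and Nisan, 1993], whereas approximating general linear programs is P-complete [Serna, 1991].

The closest work is by Kalai, Raz and Regev [2016]. They prove hardness of approximation for linear programs over a fixed polyhedron, under polylogarithmic-space reductions, using the no-signaling proofs of Kalai, Raz and Rothblum [2014]. From this line of work we take the idea of using low-degree extensions to keep errors from multiplying along a computation. Their programs impose non-negativity as a hard constraint, which is unavailable in (2). We know of no published result that excludes even a constant-factor parallel approximation of (2).

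Our proof also uses reversible simulation [Bennett, 1989], moment matrices [Lasserre, 2001], small-bias sets [Alon et al., 1992], and derandomized squaring [Impagliazzo et al., 1994; Rozenman and Vadhan, 2005]. The last step is in the spirit of the pattern matrix method [Sherstov, 2011].

## 3 Main Results

Logarithms are to base 2, and $\|\cdot\|_2$ is the spectral norm. Parallel algorithms are deterministic Boolean circuits of bounded fan-in. They are uniform, meaning that they can be printed in space polylogarithmic in their size. Polylogarithmic depth is then equivalent to polylogarithmic space [Borodin, 1977].

A *round* is a computation of polynomial size and polylogarithmic depth. Matrix products, linear solves and singular values, to polynomially many bits, can be computed in one round [Berkowitz, 1984; Neff, 1994]. So can singular value thresholding, by polynomial interpolation.

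A *$\Gamma$-approximation* returns a number between the optimal value and $\Gamma$ times that value.

### 3.1 The Reduction

Let $H$ be a Boolean circuit with equally many inputs and outputs, and let $H^T$ be its $T$-fold iterate. The size of $H$ counts its inputs and gates.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $H$ have size $s\ge2$, let $x$ be an input, let $T\ge1$ be a power of two, and designate one bit of $H^T(x)$. One can construct a threshold $\theta$ and an instance of (2) with observed entries in $\{-1,0,1\}$ and dimension*

$$n\le T^C\,2^{C\log^5 s}$$

*such that:*

1. *if the bit is $1$, some completion has nuclear norm at most $\theta$ and rank at most $n^{1/10}$;*
2. *if the bit is $0$, every completion has nuclear norm greater than $4n^c\theta$.*

*The construction has size $n^{O(1)}$ and depth $(\log n)^{O(1)}$.*

Theorem 1 is unconditional. Decreasing $c$ if necessary, we assume $c\le1/(4C)$. Algorithm 1 outlines the construction.

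---

**Algorithm 1** From an iterated circuit to matrix completion

---

1: **Input:** $H$, $x$, $T$ and a designated bit
2: Rewrite the computation as a sequence of reversible gates
3: Attach to each step a matrix of unknown parities of the state (Lemma 1)
4: Link these matrices by the equations (4)–(6)
5: Replace the equations by observed entries (Lemma 2)
6: **Output:** $Y$, $\Omega$ and $\theta$

---

### 3.2 Lower Bounds on the Number of Rounds

**Theorem 2.** *Problem (2), with observed entries in $\{-1,0,1\}$, has an $n^c$-approximation of polylogarithmic depth if and only if every language in P is decidable in polylogarithmic space. In particular, it has none unless PSPACE = EXP.*

For long computations the reduction has size polynomial in $T$. This gives a polynomial bound on depth.

**Theorem 3.** *Suppose that the same problem has an $n^c$-approximation of polynomial size and depth $O(n^c)$. Then, for every circuit $H$ of size $s$ and every power of two $T\ge2^{\log^5s}$, the value $H^T(x)$ can be computed in size $T^{O(1)}$ and depth $O(\sqrt T)$.*

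The *sequentiality assumption* is that this conclusion is false. For example, let $H$ be squaring modulo an RSA modulus, and let $T$ be about $2^{\log^5s}$. The conclusion would open the time-lock puzzle of Rivest et al. [1996] in depth $O(\sqrt T)$, using a number of processors quasi-polynomial in the length of the modulus.

### 3.3 Problems with an Entrywise Loss

**Corollary 4.** *Theorems 2 and 3 also hold for (1) with the absolute loss on $\Omega$ and $\lambda=1$, and with the squared loss on $\Omega$ and $\lambda=1/n$. For all three problems, the lower bounds also apply to algorithms that return a feasible matrix whose objective is within a factor $n^c$ of the optimum.*

## 4 Analysis

For $\sigma,y\in\mathbb F_2^w$, write $\chi_\sigma(y)=(-1)^{\sigma\cdot y}$. A *representation* of $f:\mathbb F_2^w\to\mathbb R$ of *length* $l$ consists of two lists $\sigma,\tau:\{0,1\}^l\to\mathbb F_2^w$ and a real matrix $Z$ such that

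$$f=2^{-l}\sum_{a,b}Z_{ab}\,\chi_{\sigma(a)+\tau(b)}.$$

Its *norm* is $\|Z\|_2$, which is at least $\max_y|f(y)|$. We call $\sigma(a)+\tau(b)$ the *label* of position $(a,b)$. We use the following rules.

- **Padding.** Replacing $Z$ by $Z\otimes I$ increases the length and preserves the norm.
- **Products.** By taking Kronecker products, lengths add and norms multiply.
- **Averages.** If $2^L$ functions have length $l$ and norm at most $\delta$, a block diagonal matrix represents their average with length $l+L$ and norm at most $\delta$. Their sum has norm at most $2^L\delta$.
- **Few parities.** A function $F(\sigma_1\cdot y,\dots,\sigma_M\cdot y)$ has length $M$ and norm $\max|F|$. Take $\sigma(a)=\tau(a)=\sum_ja_j\sigma_j$ and $Z_{ab}=\widehat F(a+b)$, where $\widehat F$ denotes the Fourier coefficients. The eigenvalues of $Z$ are the values of $F$.
- **Translation.** The function $f(\cdot+x)$ has a representation with the same lists and norm, obtained by changing signs of rows and columns.

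In every rule, the new lists do not depend on the matrices $Z$ or on the values of $F$.

The first lemma gives a test for $y=0$ whose error has a small representation. As a factor of a real function, $y_i$ denotes the real number $0$ or $1$.

**Lemma 1.** *Let $m\ge\log w$ be a power of two that exceeds a sufficiently large absolute constant, and let $g\ge m^5$ be an integer. There is a multiset $S\subseteq\mathbb F_2^w$ with $|S|\le2^{512g}$ such that*

$$\varphi=\frac1{|S|}\sum_{\sigma\in S}\chi_\sigma$$

*has the following property. For every $i$, the function $y_i\varphi(y)$ has a representation of length $4800g$ and norm at most $2^{-g}$. The multiset and the lists can be constructed in size $2^{O(g)}$ and depth $g^{O(1)}$.*

The polynomial gap comes from the fact that the length is $O(g)$, with a constant independent of $w$.

A *short system* on an unknown matrix $X\in\mathbb R^{N\times N}$ consists of equations of two kinds:

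- pins $X_{ab}=\pm1$, at most one for each entry;
- equations $\sum_{u=1}^k\epsilon_uX_{a_ub_u}=0$, with $2\le k\le6$ and $\epsilon_u=\pm1$, in which entries may repeat.

**Lemma 2.** *From a short system one can construct, in size $N^{O(1)}$ and depth $(\log N)^{O(1)}$, a prime $Q=\Theta(N^6)$ and an instance of (2) with $n=Q^{70}$ and observed entries in $\{-1,0,1\}$, such that:*

1. *if the system has a solution with $\|X\|_*\le N$, some completion has nuclear norm at most $7nN\sqrt Q$ and rank at most $n^{1/10}$;*
2. *if $0<\Gamma\le N$, and every $X$ that satisfies each equation within $1/(8N)$ has $\|X\|_*\ge\Gamma N$, then $\mathrm{OPT}\ge\Gamma nN\sqrt Q/6$.*

### 4.1 Proof of Theorem 1

**Part I: A reversible program.** A Toffoli gate is the update $x_k\leftarrow x_k+x_ix_j$ over $\mathbb F_2$, where $k\notin\{i,j\}$ and $i=j$ is allowed. We recall the simulation of Bennett [1989].

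Given a wire holding $1$ and scratch wires holding $0$, a program $\Pi_0(u,v)$ of $O(s)$ gates adds $H(u)$ to a register $v$. It evaluates $H$, copies the result, and undoes the evaluation. With a further zero register $r_l$, let $\Pi_{l+1}(u,v)$ run $\Pi_l(u,r_l)$, $\Pi_l(r_l,v)$ and $\Pi_l(u,r_l)$. Then $\Pi_{\log T}$ adds $H^T(u)$ to $v$ and restores all scratch wires.

Run this program, copy the designated bit to a flag wire, and run it again. After padding, we have gates $F_0,\dots,F_{D-1}$ on $w$ wires, where

$$w=O(s(1+\log T)),\qquad D=O(sT^2)$$

depend only on $s$ and $T$. Each gate can be computed directly from its position.

Let $x^0,\dots,x^D$ be the successive states, and let $x^*$ be $x^0$ with the flag set to $1$. The designated bit is $1$ exactly when $x^D=x^*$. The reduction knows $x^0$ and $x^*$. The other states are used only in the analysis.

**Part II: A short system.** Take the least $m$ allowed in Lemma 1, and apply the lemma with

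$$g=m^5+2\lceil\log(D+1)\rceil=O(\log^5s+\log T).$$

Fix $t<D$, let $(i,j,k)$ be the wires of $F_t$, and define

$$\delta_t(x)=\varphi(F_t(x)+x^{t+1})-\varphi(x+x^t).$$

Put $y=x+x^t$, and let $e_k$ be the $k$-th unit vector. Then $F_t(x)+x^{t+1}=y+\rho e_k$, where $\rho\in\{0,1\}$ is a function of $(y_i,y_j)$ that vanishes at $(0,0)$. Hence

$$\delta_t(x)=\big(\rho y_i+\rho(1-y_i)y_j\big)\big(\varphi(y+e_k)-\varphi(y)\big). \tag{3}$$

Since $k\notin\{i,j\}$, each of the four terms in (3) is a translate of $y_i\varphi$ or $y_j\varphi$, multiplied by a function of two bits bounded by $1$. So $\delta_t$ has a representation of length $4800g+4$ and norm at most $4\cdot2^{-g}$.

Add the zero function, represented on lists whose labels include $S+\operatorname{span}(e_i,e_j)$. This gives a representation of $\delta_t$ by a matrix $Z_t$ of dimension $N_1=2^{4800g+5}$, with $\|Z_t\|_2\le8\cdot2^{-g}$. Its lists do not depend on $x^t$, so the reduction can construct them. For $t=D$, take any lists of the same length whose labels include $S$.

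Let $N=(D+1)N_1$. The unknown $X$ has diagonal blocks $X_0,\dots,X_D$, labeled by these lists. Write $X_t[\sigma]$ for the first entry of $X_t$ with label $\sigma$. For every other position $(a,b)$ with that label, impose

$$(X_t)_{ab}=X_t[\sigma]. \tag{4}$$

For $t<D$ and $\sigma\in S$, with $(i,j,k)$ the wires of $F_t$, impose

$$\begin{aligned}
X_{t+1}[\sigma]&=X_t[\sigma] &&\text{if }\sigma_k=0,\\
2X_{t+1}[\sigma]&=X_t[\sigma]+X_t[\sigma+e_i]+X_t[\sigma+e_j]-X_t[\sigma+e_i+e_j] &&\text{if }\sigma_k=1.
\end{aligned} \tag{5}$$

Finally, for $\sigma\in S$, impose

$$X_0[\sigma]=\chi_\sigma(x^0),\qquad X_D[\sigma]=\chi_\sigma(x^*). \tag{6}$$

This is a short system. Equation (5) expresses $\chi_\sigma\circ F_t$ in terms of characters, using

$$(-1)^{x_ix_j}=\tfrac12\big(1+\chi_{e_i}(x)+\chi_{e_j}(x)-\chi_{e_i+e_j}(x)\big).$$

Suppose that $x^D=x^*$. Give each entry of $X_t$ with label $\sigma$ the value $\chi_\sigma(x^t)$, and set the off-diagonal blocks to zero. All equations hold. Each diagonal block is a sign matrix of rank one, so $\|X\|_*=N$.

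**Part III: The gap.** Suppose that $x^D\ne x^*$, and let $X$ satisfy every equation within $\eta=1/(8N)$. Distinct characters are linearly independent. Thus $\mathcal L_t\chi_\sigma=X_t[\sigma]$ defines a linear functional on the span of the characters labeling block $t$. Set

$$\xi_t=\mathcal L_t\,\varphi(\cdot+x^t)=\frac1{|S|}\sum_{\sigma\in S}\chi_\sigma(x^t)X_t[\sigma].$$

Some coordinate of $x^*+x^D$ equals $1$, so Lemma 1 gives $|\varphi(x^*+x^D)|\le2^{-g}$. By (6),

$$\xi_0\ge1-\eta,\qquad \xi_D\le2^{-g}+\eta.$$

By (5), $|\xi_{t+1}-\xi_t|\le\eta+|\mathcal L_t\delta_t|$. The entries of $Z_t$ have magnitude at most $1$, so (4) gives

$$|\mathcal L_t\delta_t|\le\frac{|\langle Z_t,X_t\rangle|}{N_1}+N_1\eta\le\frac{8\cdot2^{-g}}{N_1}\|X_t\|_*+N_1\eta.$$

Sum over $t$. Since $\sum_t\|X_t\|_*\le\|X\|_*$ and $2+D(1+N_1)\le2N$,

$$\frac12\le1-2^{-g}-2N\eta\le\frac{8\cdot2^{-g}}{N_1}\|X\|_*.$$

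Therefore $\|X\|_*\ge\Gamma N$, where $\Gamma=2^g/(16(D+1))$. We have $2^{g/2}/16\le\Gamma\le N$.

Apply Lemma 2 and put $\theta=7nN\lceil\sqrt Q\rceil$. If the bit is $1$, we obtain the required completion. Otherwise $\mathrm{OPT}\ge\Gamma\theta/84$. Since $\log n=\Theta(g)$ and $g$ is large, this exceeds $4n^c\theta$ for an absolute constant $c>0$.

The bound on $n$ follows from the choice of $g$. Every step, including the comparison of labels, has size $2^{O(g)}$ and depth $g^{O(1)}$. ∎

### 4.2 Proof of Lemma 1

We start from a test with a small gain and a long random seed. We repeat it while recycling the seed, and bound the recycling errors in spectral norm.

An *$(L,M)$-family* is a collection of $2^L$ functions on $\mathbb F_2^w$. Each is a function of $M$ parities and is bounded in magnitude by $1$. We may increase $L$ by repeating members and increase $M$ by adding unused parities.

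**Part I: The initial test.** Put $\beta=\log m$ and $\mathbb F=\mathbb F_{m^2}$, and let $\operatorname{Tr}$ denote the trace to $\mathbb F_2$. Identify the coordinates of $y$ with distinct points of $\{0,1\}^m$, and assign zero to the unused points. Let $f_y:\mathbb F^m\to\mathbb F$ be the multilinear extension. It is $\mathbb F_2$-linear in $y$. Define

$$\varphi_0(y)=\Pr_z[f_y(z)=0]=\mathbb E_{z\in\mathbb F^m,\,r\in\mathbb F}\,(-1)^{\operatorname{Tr}(rf_y(z))}.$$

This is an average of characters.

Fix a coordinate $i=(i_1,\dots,i_m)$, and put $z^{(l)}=(i_1,\dots,i_l,z_{l+1},\dots,z_m)$. For $j\in\{1,\dots,m\}$ and $z,r\in\mathbb F^m$, substitute a variable $\zeta$ for $z_j$ to define the affine polynomials

$$p(\zeta)=f_y(z^{(j-1)}),\qquad p'(\zeta)=\sum_{l=0}^{j-2}r_{l+1}f_y(z^{(l)}).$$

Set

$$v_{j,z,r}(y)=m\,\mathbb E_{\zeta\in\mathbb F}\Big[\mathbf 1\{p(\zeta)=0,\ p(i_j)\ne0\}\,(-1)^{\operatorname{Tr}p'(\zeta)}\Big].$$

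This function depends on four field coefficients, hence on $8\beta$ parities of $y$. A nonzero affine polynomial has at most one root, so $|v_{j,z,r}|\le m/m^2=2^{-\beta}$.

Let $\psi_0$ be the average of $v_{j,z,r}$ over $j,z,r$. Averaging over $r$ first gives

$$\psi_0(y)=\sum_{j=1}^m\Pr_z\big[f_y(z^{(0)})=\dots=f_y(z^{(j-1)})=0,\ f_y(z^{(j)})\ne0\big].$$

Since $z^{(0)}=z$ and $f_y(z^{(m)})=y_i$, we obtain

$$\varphi_0(y)=\psi_0(y)\quad\text{whenever }y_i=1. \tag{7}$$

Both functions are means of $(L_0,M_0)$-families, with $L_0=5m\beta$ and $M_0=8\beta$.

**Part II: Derandomized squaring.** Let $(u_a)$ be an $(L,M)$-family, and put $d=\lceil L/4\rceil$. For uniform $\alpha,\zeta\in\mathbb F_{2^d}$, let

$$\omega=\big(\operatorname{Tr}(\zeta\alpha^j)\big)_{j=0}^{L-1}\in\mathbb F_2^L.$$

This is the small-bias construction of Alon et al. [1992]. For nonzero $\gamma\in\mathbb F_2^L$,

$$\mathbb E(-1)^{\gamma\cdot\omega}=\Pr_\alpha\Big[\sum_j\gamma_j\alpha^j=0\Big]\le L2^{-d}.$$

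Hence the matrix $W_{ab}=\Pr[\omega=a+b]-2^{-L}$ has $\|W\|_2\le L2^{-d}$.

The *square* of the family consists of the functions $u_au_{a+\omega}$, indexed by $(a,\alpha,\zeta)$. It is an $(L+2d,2M)$-family. Its mean, minus the square of the original mean, is

$$2^{-L}\sum_{a,b}W_{ab}u_au_b. \tag{8}$$

Expand each $u_a$ in its $2^M$ characters. By Parseval's identity, the coefficient vector has Euclidean norm at most $1$. Place these vectors in disjoint columns to form the rows of a $2^L\times2^{L+M}$ matrix $V$, so that $\|V\|_2\le1$. Then $2^MV^\top WV$ represents (8) with length $L+M$ and norm at most $L2^{M-d}$.

Square both initial families repeatedly. Denote their parameters by $(L_k,M_k)$ and their means by $\varphi_k,\psi_k$. Then

$$M_k=8\beta2^k,\qquad 1.5L_k\le L_{k+1}\le1.6L_k.$$

The function $\varphi_k$ is an average of $2^{L_k}$ characters and does not depend on $i$. The members averaged in $\psi_k$ are bounded by $2^{-\beta2^k}$.

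Let $K$ be the first index with $L_K<16M_K$. Minimality gives $1.25^{K-1}\le m$, and $L_K\ge L_0$ gives $2^K>5m/128$. For large $m$, it follows that $12\le2^K\le m^4$.

For $k<K$, define

$$R_k=\varphi_{k+1}-\varphi_k^2,\qquad \bar R_k=\psi_{k+1}-\psi_k^2.$$

Here $M_k\le L_k/16$ and $L_k\ge5m$. Thus both functions have representations with

$$\text{length}\le2L_k,\qquad \text{norm}\le L_k2^{-3L_k/16}\le m^{-6}2^{-L_k/8}. \tag{9}$$

**Part III: Exchanging the two families.** For $0\le a\le2^K$, let $P_a$ be the product of $\varphi_k$ over the nonzero binary digits $k$ of $a$, with $P_0=1$. Define $\bar P_a$ in the same way from the $\psi_k$. The rules for representations give $P_a\bar P_b$ a representation with

$$\text{length}\le2\sum_{k\le K}(L_k+M_k)\le100M_K,\qquad \text{norm}\le2^{-\beta b}. \tag{10}$$

For $a\ge1$, expand the factor belonging to the lowest nonzero digit of $a$, using $\varphi_{k+1}=\varphi_k^2+R_k$ repeatedly on one factor. This gives

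$$P_a=\varphi_0P_{a-1}+\sum_{k\ge0:\ 2^{k+1}\mid a}R_kP_{a-2^{k+1}}.$$

The same identity holds for $\bar P,\psi_0,\bar R$. By (7), on the set $\{y_i=1\}$ and for $a\ge1$, $a+b\le2^K$,

$$\begin{aligned}
P_a\bar P_b-P_{a-1}\bar P_{b+1}
={}&\sum_{2^{k+1}\mid a}R_kP_{a-2^{k+1}}\bar P_b\\
&-\sum_{2^{k+1}\mid b+1}\bar R_kP_{a-1}\bar P_{b+1-2^{k+1}}.
\end{aligned} \tag{11}$$

Expanding every error term completely would make the representation too long. We therefore stop as soon as a term is small enough.

*Claim. Let $a+b\le2^K$, and let $h$ be a multiple of $1/8$ with $-2M_K\le h\le\beta(a+b)-6\beta$. On $\{y_i=1\}$, the function $P_a\bar P_b$ agrees with a function that has a representation of length $148M_K+24h$ and norm at most $2^{-h}$.*

We use induction on $a+b$. If $h\le0$, the claim follows from (10) and padding. This covers the case $a+b=0$.

Let $h>0$. Telescoping (11) writes $P_a\bar P_b$ as $\bar P_{a+b}$ plus at most $2K2^K<m^6$ error terms. By (10), the term $\bar P_{a+b}$ has length at most $100M_K$ and norm at most $m^{-6}2^{-h}$.

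Each error term is $R_k$ or $-\bar R_k$, for some $k<K$, multiplied by a function $P_{a'}\bar P_{b'}$ with $a'+b'=a+b-2^{k+1}$. Apply the induction hypothesis to that function with $h'=h-L_k/8$. This is permitted because

$$\beta2^{k+1}\le L_k/8<2M_K.$$

By (9), the error term then has norm at most $m^{-6}2^{-h}$ and length at most

$$2L_k+148M_K+24h'=148M_K+24h-L_k.$$

All terms thus have length at most $148M_K+24h-6\beta$. Pad them to this length, add zero terms until there are $m^6=2^{6\beta}$, and take their sum. This proves the claim.

**Part IV: The final test.** Apply the claim with $a=2^K$, $b=0$ and $h=\beta2^{K-1}$. Then $P_a=\varphi_K$, $M_K=16h$ and $h\le m^5$. Multiplication by $y_i$ gives a representation of $y_i\varphi_K$, valid on all of $\mathbb F_2^w$. Its length is $2392h+1\le2400h$, and its norm is at most $2^{-h}$.

Let $r=\lceil g/h\rceil$ and $\varphi=\varphi_K^r$. Since $g\le rh\le2g$ and $y_i\varphi=(y_i\varphi_K)^r$, the product rule gives the required representation. Moreover, $\varphi$ is an average of $2^{rL_K}\le2^{512g}$ characters.

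It remains to construct the lists. The finite fields have degree $O(g)$ and can be found by parallel exhaustive search. An index into a sum selects one term, and an index into a product splits into indices for its factors. In the claim, each selected term makes at most one recursive call, and the recursion has depth at most $2^K\le g$. Hence every bit of every list element, and of every element of $S$, can be computed from its index in time $g^{O(1)}$. All $2^{O(g)}$ bits can be computed in parallel. ∎

### 4.3 Proof of Lemma 2

Each entry of the large matrix will be a signed sum of entries of $X$. We reveal it when that sum is the left side of an equation.

Matrices indexed by the sets introduced below are regarded as operators with respect to uniform probability measure. Primes mark this normalization. For $l\times l$ matrices,

$$\|A\|_2'=\frac{\|A\|_2}{l},\qquad \|A\|_*'=\frac{\|A\|_*}{l},\qquad \langle U,A\rangle'=\mathbb E_{x,y}\,U(x,y)A(x,y).$$

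Then $|\langle U,A\rangle'|\le\|U\|_2'\|A\|_*'$, and the all-ones matrix $J$ has both norms equal to $1$. Matrix error terms $O(\cdot)$ refer to $\|\cdot\|_2'$ and have absolute constants.

Choose a prime $Q\in[C_0N^6,2C_0N^6]$, where $C_0$ is a sufficiently large absolute constant.

**Part I: One block.** Let $\mathcal V=\mathbb F_Q^5$, and define a matrix $B$ on $\mathcal V\times\mathcal V$ as follows. If $v-v'=(z,z^2,\dots,z^5)$ with $z\ne0$, let $B(v,v')$ be the Legendre symbol $\left(\frac zQ\right)$. Otherwise let it be zero. Each row and column has density

$$p=(Q-1)/Q^5,$$

split equally between the two signs.

For a polynomial $P$ over $\mathbb F_Q$ of degree $1\le d<Q$, the bounds of Weil [1948] state that

$$\Big|\sum_z e^{2\pi\mathrm iP(z)/Q}\Big|\le(d-1)\sqrt Q,\qquad \Big|\sum_z\Big(\frac zQ\Big)e^{2\pi\mathrm iP(z)/Q}\Big|\le d\sqrt Q.$$

The characters of $\mathcal V$ diagonalize $B$ and its entrywise absolute value $|B|$. Therefore

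$$\|B/p\|_2'\le\frac6{\sqrt Q},\qquad \big\||B|/p-J\big\|_2'\le\frac6{\sqrt Q},\qquad \|B\|_*'\le\sqrt{|\mathcal V|p}\le\sqrt Q. \tag{12}$$

The last bound is Cauchy–Schwarz applied to the singular values.

For $x=(x',x'')\in\mathcal V^2$, put $x_a=x'+ax''$ for $a=1,\dots,N$. When $x$ is uniform, these vectors are uniform and pairwise independent. Define

$$G_{ab}(x,y)=B(x_a,y_b),\qquad G[X]=\sum_{a,b}X_{ab}G_{ab}.$$

By pairwise independence, the map $\mathcal E:(f_a)_a\mapsto\sum_af_a(x_a)$ is an isometry on tuples of mean-zero functions. Both $B$ and $B^\top$ annihilate constants. Thus, as operators, $G[X]=\mathcal E(X\otimes B)\mathcal E^*$. By (12),

$$\|G[X]\|_*'\le\sqrt Q\|X\|_*,\qquad \|G[X]/p\|_2'\le\frac6{\sqrt Q}\|X\|_2,\qquad \operatorname{rank}G[X]\le NQ^5. \tag{13}$$

Let $I^\pm_{ab}$ be the indicator matrix of the positions where $G_{ab}=\pm1$ and all other $G_{a'b'}$ vanish. Let $I^0$ indicate the positions where they all vanish.

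For $(a',b')\ne(a,b)$, consider the entrywise product $|G_{ab}|\circ|G_{a'b'}|$. All its row and column means are at most $p$. If $b'\ne b$, its row means equal $p^2$. If $a'\ne a$, its column means equal $p^2$. Schur's test therefore bounds its normalized spectral norm by $p^{3/2}$.

The sum of these products over $(a',b')$ dominates, entrywise in magnitude, both $I^+_{ab}-I^-_{ab}-G_{ab}$ and $I^+_{ab}+I^-_{ab}-|G_{ab}|$. Also, $0\le J-I^0\le\sum_{a,b}|G_{ab}|$. Since $N^2\sqrt p\le1/Q$, we obtain

$$\begin{aligned}
D_{ab}:=(I^+_{ab}-I^-_{ab})/p&=G_{ab}/p+O(1/Q),\\
E_{ab}:=(I^+_{ab}+I^-_{ab})/p&=J+O(Q^{-1/2}),\\
I^0&=J+O(1/Q).
\end{aligned} \tag{14}$$

In particular, $\|D_{ab}\|_2'=O(Q^{-1/2})$. The same union bounds show that the mean entry of $I^\pm_{ab}$ is $\frac p2(1+O(1/Q))$, and that the mean entry of $I^0$ is $1+O(1/Q)$.

**Part II: The observed entries.** Index rows and columns by $(\mathcal V^2)^7$, so that $n=Q^{70}$. Number the seven factors $0,\dots,6$. A superscript $(u)$ means that a matrix is placed in factor $u$, with $J$ in the other factors.

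A *placed equation* consists of a nonempty set $\mathcal T\subseteq\{0,\dots,6\}$, a term $\epsilon_uX_{a_ub_u}$ for each $u\in\mathcal T$, and a right side $\rho$. Place each $k$-term equation of the system on $\mathcal T=\{1,\dots,k\}$, treating pins as one-term equations. In addition, for every $(a,b)$ and $u\in\{1,\dots,6\}$, place the identity $X_{ab}-X_{ab}=0$ on $\mathcal T=\{0,u\}$.

For a placed equation, let $\Phi^\pm$ be the tensor product with factor $I^{\pm\epsilon_u}_{a_ub_u}$ for $u\in\mathcal T$ and factor $I^0$ otherwise. Put the support of $\Phi^\pm$ into $\Omega$, with observed value $\pm\rho$.

No position receives conflicting values. Indeed, a position determines $\mathcal T$ and the terms up to a common sign. If $|\mathcal T|=1$, the equation is the unique pin of an entry. Otherwise $\rho=0$. All positions can be processed in parallel within the stated size and depth.

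If $X$ solves the system, then $A=\sum_{u=0}^6G[X]^{(u)}$ equals $\pm\rho$ on the support of each $\Phi^\pm$. So $A$ is a completion. By (13), it has $\|A\|_*\le7n\sqrt Q\|X\|_*$ and rank at most $7NQ^5\le Q^7$. This proves the first assertion.

**Part III: Decoding a completion.** Let $A$ be any completion, and define

$$X^u_{ab}=\langle G^{(u)}_{ab}/p,\ A\rangle'.$$

By norm duality and (13),

$$\|X^0\|_*\le6\|A\|_*'/\sqrt Q. \tag{15}$$

For a placed equation, put

$$U=2^{|\mathcal T|-1}p^{-|\mathcal T|}(\Phi^+-\Phi^-).$$

The observed values and the mean estimates following (14) give $\langle U,A\rangle'=\rho+O(1/Q)$.

Now substitute $I^{\pm\epsilon}_{ab}=\frac p2(E_{ab}\pm\epsilon D_{ab})$ into $U$. Terms with an even number of factors $D$ cancel. Terms with at least three such factors have norm $O(Q^{-3/2})$. Applying (14) to the remaining terms yields

$$U=\sum_{u\in\mathcal T}\epsilon_uG^{(u)}_{a_ub_u}/p+O(1/Q).$$

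Consequently,

$$\Big|\sum_{u\in\mathcal T}\epsilon_uX^u_{a_ub_u}-\rho\Big|=O\Big(\frac{1+\|A\|_*'}Q\Big).$$

The identities placed on $\{0,u\}$ bound every $|X^u_{ab}-X^0_{ab}|$ by the same quantity. Hence $X^0$ satisfies every equation of the original system within $O((1+\|A\|_*')/Q)$.

Suppose that $\|A\|_*'<\Gamma N\sqrt Q/6$. Since $\Gamma\le N$, this error is $O(N^2/\sqrt Q)$, which is at most $1/(8N)$ when $C_0$ is large. But (15) gives $\|X^0\|_*<\Gamma N$, contrary to the hypothesis. This proves the second assertion. ∎

### 4.4 Proofs of Theorems 2 and 3 and Corollary 4

A $4n^c$-approximation distinguishes the two cases of Theorem 1, so the lower bounds below hold even for that factor.

**Theorem 2.** Take $T=1$. Theorem 1 reduces the P-complete circuit value problem to an instance of dimension $2^{O(\log^5s)}$, in depth polylogarithmic in $s$. An approximation of polylogarithmic depth therefore places P in polylogarithmic space. By padding, this implies PSPACE = EXP.

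Conversely, (2) can be approximated within any factor $1+1/\mathrm{poly}(n)$ in polynomial time. If P is contained in polylogarithmic space, every bit of that approximation can be computed in polylogarithmic space, and hence in polylogarithmic depth. ∎

**Theorem 3.** When $T\ge2^{\log^5s}$, Theorem 1 gives $n\le T^{2C}$. The reduction followed by the assumed algorithm has size $T^{O(1)}$ and depth

$$(\log T)^{O(1)}+O(T^{2Cc})=O(\sqrt T).$$

Apply it in parallel to the at most $s\le T$ output bits. ∎

**Corollary 4.** Given any $A$, let $R$ equal $Y-A$ on $\Omega$ and zero elsewhere. Then $A+R$ is a completion, and

$$\|R\|_*\le\sum_{i,j}|R_{ij}|,\qquad \|R\|_*\le\sqrt n\|R\|_F\le\frac n2\|R\|_F^2+\frac12.$$

For the absolute loss with $\lambda=1$, it follows that $\min F=\mathrm{OPT}$. For the squared loss with $\lambda=1/n$, it follows that $\mathrm{OPT}-\frac12\le n\min F\le\mathrm{OPT}$. Either $\mathrm{OPT}=0$ or $\mathrm{OPT}\ge1$, so $n\min F$ is within a factor $2$ of $\mathrm{OPT}$.

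The objective of a returned matrix can be estimated within another factor $2$ in one round. The factor $4$ in Theorem 1 absorbs both losses. Both regularized problems can be approximated in polynomial time, which gives the converse direction of Theorem 2. ∎

## 5 Conclusion

Under the stated assumptions, free SVDs cannot reduce the number of rounds for worst-case matrix completion below a power of the dimension, even if a polynomial approximation factor is accepted. Our instances use adversarial observation patterns, so the results do not cover random sampling or fully observed data. We also leave open whether the factor can be raised to $n^{1/2-\epsilon}$, which would make zero-filling essentially optimal, and whether the reduction can be given polynomial size for all of P.

## References

[Alon et al., 1992] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3):289–304, 1992.

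[Bennett, 1989] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4):766–776, 1989.

[Berkowitz, 1984] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18(3):147–150, 1984.

[Borodin, 1977] A. Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 6(4):733–744, 1977.

[Cai et al., 2010] J.-F. Cai, E. J. Candès, and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20(4):1956–1982, 2010.

[Candès and Recht, 2009] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9(6):717–772, 2009.

[Dereziński and Sidford, 2025] M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

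[Hardt et al., 2014] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

[Impagliazzo et al., 1994] R. Impagliazzo, N. Nisan, and A. Wigderson. Pseudorandomness for network algorithms. In *STOC*, 1994.

[Jaggi and Sulovský, 2010] M. Jaggi and M. Sulovský. A simple algorithm for nuclear norm regularized problems. In *ICML*, 2010.

[Ji and Ye, 2009] S. Ji and J. Ye. An accelerated gradient method for trace norm minimization. In *ICML*, 2009.

[Kalai, Raz and Regev, 2016] Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *ITCS*, 2016.

[Kalai, Raz and Rothblum, 2014] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. In *STOC*, 2014.

[Lasserre, 2001] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

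[Luby and Nisan, 1993] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

[Neff, 1994] C. A. Neff. Specified precision polynomial root isolation is in NC. *Journal of Computer and System Sciences*, 48(3):429–463, 1994.

[Nemirovski, 1994] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

[Nesterov, 2005] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[Rivest et al., 1996] R. L. Rivest, A. Shamir, and D. A. Wagner. Time-lock puzzles and timed-release crypto. Technical Report MIT/LCS/TR-684, 1996.

[Rozenman and Vadhan, 2005] E. Rozenman and S. Vadhan. Derandomized squaring of graphs. In *RANDOM*, 2005.

[Serna, 1991] M. Serna. Approximating linear programming is log-space complete for P. *Information Processing Letters*, 37(4):233–236, 1991.

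[Sherstov, 2011] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000, 2011.

[Weil, 1948] A. Weil. On some exponential sums. *Proceedings of the National Academy of Sciences*, 34(5):204–207, 1948.

[Xiao et al., 2017] Y. Xiao, Z. Li, T. Yang, and L. Zhang. SVD-free convex-concave approaches for nuclear norm regularization. In *IJCAI*, 2017.
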